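\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{parskip, amsmath, amssymb, amsthm, mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{Switching Between Two Step-Sizes Can Cost\\ the Last Iterate of SGD a Power of $T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For convex and smooth problems with no uniform bound on the variance, the first last-iterate bounds for Stochastic Gradient Descent (SGD) exceeded the ergodic bound by a factor $T^{\Theta(\gamma L)}$.
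For a constant step-size $\gamma$, this factor is now known to be an artifact of the proofs.
We show that it becomes real as soon as the step-size, or the batch size, may take two values, however close.
The samples are i.i.d., and the schedule is deterministic with at most $\ln T$ switches.
Under interpolation, the $\tilde O(1/T)$ rate then fails by a power of $T$. Without interpolation, the error of SGD started at a solution can grow polynomially.
Conversely, when the step-sizes stay within a constant factor of some $\gamma\le 1/(2L)$, a schedule of total variation $o(\ln T)$ loses no power of $T$, and this threshold is sharp.
\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\[
    \min_{x\in\mathcal H} f(x),\qquad f(x)=\E_{i\sim\mathcal D}[f_i(x)],
\]
in which every $f_i$ is convex and $L$-smooth.
We run Stochastic Gradient Descent with step-sizes $\gamma_t$ and batch sizes $b_t$ that are fixed in advance:
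\begin{equation}\label{SGD}\tag{SGD}
    x_{t+1}=x_t-\gamma_t\nabla F_t(x_t),\qquad F_t=\frac1{b_t}\sum_{i\in B_t}f_i .
\end{equation}
Here $B_t$ is a list of $b_t$ indices, and all indices are drawn independently from $\mathcal D$.
We write $D$ for the distance from $x_0$ to a solution, and $\sigma_*^2$ for the variance of $\nabla f_i$ at that solution.

\paragraph{Last iterates without variance assumptions.}
With a constant step-size $\gamma$, the averaged iterate has an expected gap of order at most $D^2/(\gamma T)+\gamma\sigma_*^2$ \citep{handbook}.
For the last iterate and $\gamma L<1$, \citet{garrigos} proved that, up to powers of $1-\gamma L$,
\begin{equation}\label{eq:source}
    \E[f(x_T)-\inf f]\lesssim T^{\phi}\left(\frac{D^2}{\gamma T}+\gamma\ln(T)\sigma_*^2\right),\qquad \phi=\frac{2\gamma L}{1+\gamma L}.
\end{equation}
\citet{attia} independently obtained such a bound with the exponent $\gamma L/2$.
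The factor $T^\phi$ is absent when the variance is uniformly bounded \citep{liu}, so it looked like the price of dropping that assumption.
However, \citet{sk} have since shown that every constant step-size with $\gamma L<2$ achieves the ergodic bound up to a factor $O(\ln^3T)$.

\paragraph{Changing the parameters along the way.}
These results use different information.
The proof of \eqref{eq:source} adds up one-step inequalities. They hold for mini-batches, as its authors observe, and therefore also when the batch size changes from step to step.
The proof of \citet{sk} compares SGD with a time-shifted copy of itself, and needs all steps to have the same law.
This suggests a question: \emph{if we occasionally double the batch, or shorten the step by one percent, can the factor $T^\phi$ come back?}
Both changes reduce the noise, and neither affects the order of the ergodic bound.

We show that it can. For any two distinct step-sizes in $(0,2/L]$, or any two distinct batch sizes, a schedule with at most $\ln T$ switches can lose a factor $T^{c\gamma L}$, in the bias term as well as in the variance term.
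For such schedules the whole of \eqref{eq:source}, logarithm included, is tight up to the constants in front and in the exponent.
We also determine how much a schedule must oscillate to lose a power of $T$: a total variation of order $\ln T$ is necessary and sufficient.

\paragraph{Earlier lower bounds.}
For convex Lipschitz problems, the last iterate is known to lose logarithmic factors \citep{harvey,zamani,kornowski}.
In that setting, in dimension one and with additive i.i.d.\ noise, a logarithm separates constant step-sizes from decreasing ones \citep{beretta1,beretta2}.
For interpolating quadratics whose sampling law may change arbitrarily over time while keeping its mean, \citet{dd} prove an $O(T^{-3/4})$ rate, and show that their analysis cannot give much more.
We know of no earlier polynomial gap between the last and the averaged iterates with a fixed data distribution and deterministic step-sizes of a single order of magnitude.

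\section{Problem setting and main assumptions}

Throughout, $\mathcal H$ is a real Hilbert space and $x_0\in\mathcal H$ is deterministic. We work in the setting of \citet{garrigos}.

\begin{assumption}[Convex and smooth problem]\label{ass}
Every $f_i\colon\mathcal H\to\R$ is convex with an $L$-Lipschitz gradient. The function $f=\E[f_i]$ is well defined and finite, it has a minimizer $x_*$, and $\sigma_*^2\coloneqq\E\|\nabla f_i(x_*)\|^2<\infty$.
\end{assumption}

We set $D=\|x_0-x_*\|$ and $r_t=\E[f(x_t)-\inf f]$. Interpolation is the case $\sigma_*=0$.

\begin{definition}[Variation of a schedule]
Given a schedule $(\gamma_t,b_t)_{t=0}^{T-1}$ with $\gamma_t\le\gamma$, let
\[
    \epsilon_t=\frac{|\gamma_t-\gamma_{t-1}|}{\gamma}+\left|\frac1{b_t}-\frac1{b_{t-1}}\right|\qquad(0<t<T).
\]
The \emph{variation} of the schedule is $V=\sum_t\epsilon_t$, and its number of \emph{switches} is $K=\#\{t:\epsilon_t>0\}$.
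\end{definition}

We always have $V\le2K$. If $(\gamma_t)$ and $(b_t)$ are monotone, then $V\le2$.

\begin{definition}[Two-mode schedules]\label{def:modes}
Fix $\omega\in(0,1]$ and integers $1\le b\le b'$, with $\omega<1$ or $b<b'$.
A step is \emph{loud} if $(\gamma_t,b_t)=(\gamma,b)$, and \emph{quiet} if $(\gamma_t,b_t)=(\omega\gamma,b')$. A \emph{two-mode schedule} uses only these steps.
\end{definition}

For example, $(\omega,b,b')=(0.99,1,1)$ is plain SGD with two nearly equal step-sizes, while $(1,1,2)$ is SGD with a constant step-size and batches of size one or two.

\section{Main results}

We begin with the lower bounds.

\begin{theorem}[Two modes lose a power of $T$]\label{thm:lower}
Fix $(\omega,b,b')$ as in Definition \ref{def:modes}. There exists $c>0$, depending only on these three numbers, with the following property.
Let $\gamma L\in(0,2]$ and $\gamma LT\ge1/c$. Then each of the statements below holds for some finite-dimensional finite-sum problem satisfying Assumption \ref{ass}, and some two-mode schedule with $K\le\ln T$:
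\begin{enumerate}
    \item[(a)] $\sigma_*=0$, $D>0$ and $\displaystyle r_T\ge c\,T^{c\gamma L}\,\frac{D^2}{\gamma T}$;
    \item[(b)] $D=0$, $\sigma_*>0$ and $\displaystyle r_T\ge c\,T^{c\gamma L}\,\gamma\ln(\gamma LT)\,\sigma_*^2$.
\end{enumerate}
\end{theorem}

For fixed $\gamma L<2$, either mode used alone on the same problems achieves the ergodic bound up to $O(\ln^3T)$, by \citet[Theorem 1]{sk}.
In infinite dimension, neither the problem nor the schedule needs to depend on the horizon.

\begin{corollary}[A single problem and a single schedule]\label{cor:single}
Fix $(\omega,b,b')$ and $\gamma L\in(0,2]$. There exists $\beta>0$ such that each of the statements below holds for some problem satisfying Assumption \ref{ass} and some infinite two-mode schedule:
\begin{enumerate}
    \item[(a)] $\sigma_*=0$ and $\limsup_{T\to\infty}T^{1-\beta}r_T=+\infty$;
    \item[(b)] $x_0=x_*$ and $\limsup_{T\to\infty}T^{-\beta}r_T=+\infty$.
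\end{enumerate}
\end{corollary}

We turn to upper bounds. Part (i) below is \eqref{eq:source} for variable schedules, and is included for comparison. Part (ii) is new for non-constant schedules.

\begin{theorem}[Generic schedule]\label{thm:upper}
Let Assumption \ref{ass} hold, let $T\ge3$ and $\omega\in(0,1]$, and suppose that $\omega\gamma\le\gamma_t\le\gamma\le\frac1{2L}$ for all $t$. The batch sizes are arbitrary. There exists $C$, depending only on $\omega$, such that
\begin{enumerate}
    \item[(i)] $\displaystyle r_T\le C\,T^{C\gamma L}\left(\frac{D^2}{\gamma T}+\gamma\ln(T)\sigma_*^2\right)$;
    \item[(ii)] for every integer $\ell\ge2$,
    \[
        r_T\le \ell^{\,C\left(1+\frac{\ln T}{\ell}+\min\{K,\,V\ell^3\}\right)}\left(\frac{D^2}{\gamma T}+\gamma\sigma_*^2\right).
    \]
\end{enumerate}
\end{theorem}

Taking $\ell\simeq\ln T$ shows that a bounded number of switches costs a polylogarithmic factor. Taking $\ell\simeq\ln^{1/4}T$ shows that a monotone schedule costs at most $\exp(O(\ln^{3/4}T\,\ln\ln T))$. The upper and lower bounds together locate the threshold.

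\begin{corollary}[Sharp threshold on the variation]\label{cor:threshold}
Fix $\gamma L\in(0,\frac12]$ and $\omega\in(0,1]$, and let $(V_T)$ be a nonnegative sequence. Consider the supremum of $r_T\big/\big(\frac{D^2}{\gamma T}+\gamma\sigma_*^2\big)$ over all problems, and all schedules with $\omega\gamma\le\gamma_t\le\gamma$ and $V\le V_T$.
This supremum is at most $T^{o(1)}$ if, and only if, $V_T=o(\ln T)$.
\end{corollary}

\begin{remark}[About the constants]
At $\gamma=1/(2L\sqrt T)$, Theorems \ref{thm:lower} and \ref{thm:upper} show that the worst variance term over two-mode schedules has exact order $\ln(T)\sigma_*^2/(L\sqrt T)$.
For fixed $\gamma L\le\frac12$, they determine the exponent of the loss up to a constant factor, but not its value.
Our constant $c$ is very small and our problems have more than $T^2$ components, so we do not claim that the effect is visible in practice.
\end{remark}

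\begin{remark}[About quadratics]
No example in which only the batch size changes can be quadratic. If the $f_i$ are quadratic, then $x_T$ is an affine function of $x_{t+1}$ for fixed later samples, so $\E[f(x_T)\mid x_{t+1}]$ is convex in $x_{t+1}$. By Jensen's inequality, increasing any $b_t$ can then only decrease $r_T$. For general convex losses, it can increase $r_T$ by a power of $T$.
\end{remark}

\begin{remark}[About random projections]
In Theorem \ref{thm:lower}(a), $f_i=\frac L2\dist^2(\cdot,\mathcal C_i)$ for polyhedra $\mathcal C_i$ with a common point. With $\gamma L=1$ and $(\omega,b,b')=(1,1,2)$, the result says that the method of random projections can be slowed down polynomially by sometimes averaging two projections.
\end{remark}

\section{Proofs of the main results}

Sections \ref{sec:construction} to \ref{sec:prooflower} prove the lower bounds, and Sections \ref{sec:windows} to \ref{sec:proofupper} prove the upper bounds.

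The idea of the lower bound is as follows. Along the trajectory, $f$ is close to $\frac12h^2$ for a convex function $h$. Each sample kicks a new coordinate by $\gamma_th(x_t)/b_t$, and $h$ only reacts to kicks above a threshold.
A burst of loud steps therefore raises $h$. During the quiet steps that follow, the gradient brings the kicked coordinates back under the threshold, along a bent path which stores part of the gain in other coordinates.
The process can then restart from a higher level, on a shorter time scale. Since kicks are proportional to $h$, the gains multiply over the $\Theta(\ln T)$ available scales.

To make the scales act one after another, we use auxiliary coordinates $y$ with the triangular pattern of slopes of \citet{harvey}. Giving each sample its own coordinates is a familiar device in high-dimensional lower bounds.

\subsection{Construction: A reference trajectory}\label{sec:construction}

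By rescaling the functions we may take $L=1$, so that $\gamma\in(0,2]$. Let $\delta>0$ be small, with $1/\delta$ an integer.
Until the end of Section \ref{sec:active}, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $(\omega,b,b')$, and not on $\delta$. The number $\delta$ is taken small enough in terms of them.

\paragraph{The schedule.}
Let $N\ge1$, let $\tau_N$ be a positive multiple of $1/\delta$, and set $\tau_j=\delta^{-4(N-j)}\tau_N$ and $m_j=\delta\tau_j$ for $1\le j\le N$. We treat two cases together:
\begin{equation}\label{eq:cases}
    \text{(a)}\quad \tau_1\le\frac{\gamma T}8,\quad \alpha=\frac{\delta}{\sqrt{\gamma T}};
    \qquad\qquad
    \text{(b)}\quad \tau_1\le\frac T4,\quad \alpha=0.
\end{equation}
The steps are split into stages $0,\dots,N$. Stage $j$ consists of the steps $t_j\le t<t_{j+1}$, where $t_0=0$ and $t_{N+1}=T$.
For $j\ge1$, it has $m_j$ loud steps followed by $\tau_j$ quiet steps. These stages take at most $2\tau_1<T$ steps in total, and stage $0$ fills the remaining time with quiet steps. Thus $K=2N$.

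\paragraph{The space.}
Let $n>b'T$, and let $\mathcal D$ be uniform on $\{1,\dots,n\}$. Points of $\mathcal H$ are written
\[
    x=(z,y,u_1,\dots,u_n),\qquad z\in\R,\quad y\in\R^N,\quad u_k=(u_{k,0},\dots,u_{k,N})\in\R^{N+1}.
\]
We call $u_k$ the $k$-th \emph{particle}, and denote by $e_k$ the unit vector of the coordinate $u_{k,0}$. Define vectors $q_j$ by $\langle q_0,x\rangle=\alpha z$ and
\[
    \langle q_j,x\rangle=\alpha z-\frac{\delta\,y_j}{\sqrt{\tau_j}}+\sum_{1\le i<j}\frac{y_i}{\delta\sqrt{\tau_i}}\qquad(1\le j\le N).
\]
Since $\alpha^2\le\delta^2/\tau_j$, we have $\|q_j\|^2\le4\delta^2/\tau_j$ for $j\ge1$. Finally, let
\[
    \psi(\xi_1,\xi_2)=\max\{0,\ 10\xi_1-5\xi_2,\ \xi_1+\xi_2\},\qquad
    \lambda=\frac1{16}\left(\frac1b-\frac\omega{b'}\right)>0,\qquad w_j=\frac{3\lambda}{\omega\tau_j}.
\]
The \emph{slope} of $\psi$ at a point is the gradient of the first of the three functions that attains the maximum.

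\paragraph{The trajectory.}
Suppose that all the sampled indices are distinct. We define points $X_t$ and convex functions $P_j$ stage by stage, starting from $X_0=0$ and $P_0(x)=1+\alpha z$. At the beginning of stage $j\ge1$, set
\[
    A_j=P_{j-1}(X_{t_j}),\qquad a_j=\lambda\gamma A_j,\qquad \theta_j=\left(\frac1b-8\lambda\right)\gamma A_j,
\]
\[
    H_j(x)=w_j\max_{|S|\le bm_j}\sum_{k\in S}\psi(u_{k,0}-\theta_j,u_{k,j}),\qquad
    P_j(x)=A_j+H_j(x)+\langle q_j,x-X_{t_j}\rangle .
\]
Let $S_{j,t}$ be the set of indices drawn at the loud steps of stage $j$ before time $t$. For $t$ in stage $j\ge0$, put
\begin{equation}\label{eq:reference}
    h_t=P_j(X_t),\qquad X_{t+1}=X_t-\frac{\gamma_t}{b_t}\sum_{k\in B_t}h_t\,(g_t-e_k).
\end{equation}
Here $g_t$ is obtained from $q_j$ by adding, in the coordinates $(u_{k,0},u_{k,j})$ of each $k\in S_{j,t}$, $w_j$ times the slope of $\psi$ at the current value of $(u_{k,0}-\theta_j,u_{k,j})$. In stage $0$, $g_t=q_0$. We define $g_T$ and $h_T=A_{N+1}$ by the formulas of stage $N$.

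A particle thus stays at the origin until it is drawn, and then receives the kick $u_{k,0}=\gamma_th_t/b_t$. It moves again only if it was drawn at a loud step of some stage $j$, and then only during that stage and in its coordinates $0$ and $j$.
Another list of distinct indices merely permutes the particles. Hence the numbers $h_t$ and the functions $P_j$ are not random, and the $h_t$ do not depend on $n$.

\subsection{Lemma: Each stage raises the level}

For $j\ge1$ and $t\ge t_j$, let $\nu_{j,t}=\min\{t-t_j,m_j\}/\tau_j\in[0,\delta]$. Then
\begin{equation}\label{eq:nu}
    |S_{j,t}|=b\tau_j\nu_{j,t},\qquad\text{and}\qquad t-t_j\le\frac{2\tau_j\nu_{j,t}}{\delta}\quad\text{if }t\le t_{j+1}.
\end{equation}

\begin{lemma}\label{lem:stage}
For $t\le t_1$, we have $P_0(X_t)\in[1-\delta^2,1]$ and every particle of $X_t$ has $u_{k,0}\le\theta_1$. For $j\ge1$ and $t_j\le t\le t_{j+1}$, the following hold at $X_t$.
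\begin{enumerate}
    \item[(i)] Every $k\notin S_{j,t}$ has $u_{k,0}\le\theta_j$ and $u_{k,j}=0$.
    \item[(ii)] Every $k$ has $u_{k,0}\le\theta_j+9a_j$. If $t\ge t_{j+1}-\tau_j/10$, then every $k$ has $u_{k,0}\le\theta_j$, and $H_j(X_t)\ge H_j(X_{t_{j+1}})$.
    \item[(iii)] Both $H_j(X_t)$ and $P_j(X_t)-A_j$ lie between $c\gamma A_j\nu_{j,t}$ and $C\gamma A_j\nu_{j,t}$.
\end{enumerate}
In particular, $A_j\le h_t\le2A_j$ during stage $j$, and $(1+c\delta\gamma)A_j\le A_{j+1}\le2A_j$.
\end{lemma}

\begin{proof}
In stage $0$ we have $P_0(X_{t+1})=(1-\gamma_t\alpha^2)P_0(X_t)$, and $\gamma T\alpha^2\le\delta^2$. The kicks are at most $\gamma(1/b-16\lambda)$, which is less than $\theta_1$ for small $\delta$.

We proceed by induction on $j$, assuming that $A_j>0$ and that all particles have $u_{k,0}\le\theta_j$ at time $t_j$. This passes to $j+1$ by (ii) and (iii), which give $\theta_{j+1}\ge\theta_j$.
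Within the stage we use induction on $t$, assuming that
\begin{equation}\label{eq:bootstrap}
    A_j\le h_s\le(1+\sqrt\delta)A_j\qquad\text{for }t_j\le s<t.
\end{equation}
A quiet kick equals $\gamma(1/b-16\lambda)h_s\le\theta_j$, and this gives (i).

For $k\in S_{j,t}$, consider $\xi=(u_{k,0}-\theta_j,u_{k,j})/a_j$. Just after its kick at step $s$,
\[
    \xi=(8+\eta,0),\qquad \eta=\frac{h_s/A_j-1}{b\lambda}\in[0,C\sqrt\delta].
\]
As $\psi$ is positively homogeneous, $\xi$ then follows the subgradient method on $\psi$, with step-sizes
\[
    \frac{w_j\gamma_sh_s}{a_j}=\frac3{\tau_j}\cdot\frac{\gamma_s}{\omega\gamma}\cdot\frac{h_s}{A_j}.
\]
Each of these is $O(\delta)$. Those of the loud steps add up to $O(\delta)$, and that of each quiet step lies in $[3/\tau_j,\,3(1+\sqrt\delta)/\tau_j]$.
Their sum is therefore at most $3+O(\sqrt\delta)$, and it is at least $2.7$ if $t\ge t_{j+1}-\tau_j/10$.
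By Lemma \ref{lem:plane} in the appendix, $\xi_1$ and $\psi(\xi)$ are nonincreasing, $\psi(\xi)\in[\frac1{10},81]$, and $\xi_1\le0$ once the sum reaches $2.7$.

By (i), the other particles contribute nothing to $H_j$. Hence $H_j(X_t)$ is $w_ja_j$ times the sum of the values $\psi(\xi)$ over $S_{j,t}$. It is nonincreasing during the quiet steps, which completes (ii), and \eqref{eq:nu} gives the bounds on $H_j(X_t)$ in (iii). Moreover,
\[
    0\le-\langle q_j,X_t-X_{t_j}\rangle=\|q_j\|^2\sum_{s=t_j}^{t-1}\gamma_sh_s\le\frac{4\delta^2}{\tau_j}\cdot2\gamma A_j(t-t_j)\le16\delta\,\gamma A_j\nu_{j,t}.
\]
For small $\delta$ this is at most $H_j(X_t)/2$, which proves (iii). It follows that $A_j\le P_j(X_t)\le(1+C\delta)A_j$, so \eqref{eq:bootstrap} propagates.
\end{proof}

\subsection{Lemma: The pieces become active in order}\label{sec:active}

Let $h=\max_{0\le j\le N}P_j$. Set $\rho_t=\alpha^2$ in stage $0$, $\rho_t=1/\tau_j$ in stage $j\ge1$, and $\rho_T=1/\tau_N$.

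\begin{lemma}\label{lem:active}
For $0\le t\le T$, we have $h(X_t)=h_t$ and $g_t\in\partial h(X_t)$. Moreover,
\begin{equation}\label{eq:flat}
    \|g_t\|^2\le\rho_t\qquad\text{and}\qquad h(X_t-h_tg_t)\le(1+\rho_t)h_t .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:stage}(i), $g_t\in\partial P_j(X_t)$ during stage $j$. For the first claim it thus suffices to show that, for $0\le i<N$, the difference $\Delta(t)=P_{i+1}(X_t)-P_i(X_t)$ is nonpositive for $t\le t_{i+1}$ and nonnegative for $t\ge t_{i+1}$.
Writing $H_i(t)$ and $y_i(t)$ for the values at $X_t$, we have
\begin{equation}\label{eq:Delta}
    \Delta(t)=H_{i+1}(t)-\frac{\delta\,y_{i+1}(t)}{\sqrt{\tau_{i+1}}}-\big[H_i(t)-H_i(t_{i+1})\big]+\frac{\delta+\delta^{-1}}{\sqrt{\tau_i}}\big[y_i(t)-y_i(t_{i+1})\big],
\end{equation}
where the last two terms are absent if $i=0$. Note that $y_i$ vanishes before stage $i$, increases during it, and decreases afterwards.

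\emph{The case $t\le t_{i+1}$.} Here $y_{i+1}(t)=0$, and $u_{k,i+1}=0$ for all $k$. If $i=0$, then $\Delta(t)=H_1(t)=0$. Now let $i\ge1$.
If $t\ge t_{i+1}-\tau_i/10$, Lemma \ref{lem:stage}(ii) gives $H_{i+1}(t)=0$ and shows that no term of \eqref{eq:Delta} is positive.
Otherwise, at least $\tau_i/10$ quiet steps of stage $i$ are still to come, so the last term is at most $-\omega\gamma A_i/10$. On the other hand, $H_i(t)\ge0$, and Lemma \ref{lem:stage} gives
\[
    H_i(t_{i+1})\le C\delta\gamma A_i,\qquad H_{i+1}(t)\le w_{i+1}\cdot bm_{i+1}\cdot90a_i\le C\delta\gamma A_i .
\]
Hence $\Delta(t)\le0$ for small $\delta$.

\emph{The case $t\ge t_{i+1}$.} Let $\nu=\nu_{i+1,t}$ and $\Lambda=\sum_{s=t_{i+1}}^{t-1}\gamma_sh_s$. We claim that
\[
    H_{i+1}(t)\ge c\gamma A_{i+1}\nu\qquad\text{and}\qquad\Lambda\le C\gamma A_{i+1}\tau_{i+1}\nu/\delta .
\]
For $t\le t_{i+2}$, this follows from Lemma \ref{lem:stage} and \eqref{eq:nu}. It remains true afterwards, because then $\nu=\delta$, the particles of stage $i+1$ no longer move, and $\sum_{j=i+1}^NA_j\tau_j\le2A_{i+1}\tau_{i+1}$.

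The particles drawn before time $t_{i+1}$ do not move after it. Those drawn later have $u_{k,i}=0$, and their coordinates $u_{k,0}$ never exceed their kicks, which add up to $\Lambda$. Therefore $H_i(t)-H_i(t_{i+1})\le10w_i\Lambda$. We also have
\[
    y_{i+1}(t)\le\frac{\delta\Lambda}{\sqrt{\tau_{i+1}}},\qquad y_i(t)-y_i(t_{i+1})=-\frac{\Lambda}{\delta\sqrt{\tau_i}} .
\]
Using $\tau_i=\delta^{-4}\tau_{i+1}$ in \eqref{eq:Delta}, we conclude that
\[
    \Delta(t)\ge H_{i+1}(t)-\frac{C\delta^2\Lambda}{\tau_{i+1}}\ge(c-C\delta)\,\gamma A_{i+1}\nu\ge0 .
\]

It remains to prove \eqref{eq:flat}. In stage $0$ we have $\|g_t\|^2=\alpha^2$. In stage $j\ge1$,
\[
    \|g_t\|^2\le\frac{4\delta^2}{\tau_j}+125w_j^2bm_j\le\frac{C\delta}{\tau_j}\le\rho_t .
\]
Next, $h$ is a maximum of finitely many affine functions. Let $g$ be the gradient of one of them, coming from $P_i$, and let $t$ be in stage $j$.
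Each particle contributes a nonnegative amount to $\langle g,g_t\rangle$, since the slopes of $\psi$ have nonnegative first coordinates and nonnegative inner products with each other.
Among the coordinates $(z,y)$, a negative contribution occurs only if $i,j\ge1$ and $i\ne j$. It comes from $y_{\min\{i,j\}}$ and equals $-1/\tau_{\min\{i,j\}}\ge-1/\tau_j$.
Thus $\langle g,g_t\rangle\ge-\rho_t$ for every such $g$, which gives the second inequality.
\end{proof}

\subsection{Lemma: From the reference trajectory to SGD}

We now fix $\delta\le e^{-2}$ small enough for the above, and allow constants to depend on it. Let $\kappa>0$ be a constant such that $A_{j+1}\ge(1+\kappa\gamma)A_j$. Define
\[
    \mathcal C_k=\big\{x\in\mathcal H:\ h\big(x-\langle e_k,x\rangle e_k\big)\le\langle e_k,x\rangle\big\},\qquad \varphi_k=\tfrac12\dist^2(\cdot,\mathcal C_k).
\]
Each $\mathcal C_k$ is a polyhedron, and it contains $e_k$ because $h(0)=1$. Hence $\varphi_k$ is convex and $1$-smooth, with $\nabla\varphi_k(x)=x-\operatorname{proj}_{\mathcal C_k}(x)$. Our two problems are as follows.
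\begin{enumerate}
    \item[(a)] Let $f_k=\varphi_k$. Let $x_*$ have $z=-1/\alpha$ and all its other coordinates zero. Then $h(x_*)=h(0)-1=0$, so $x_*$ belongs to every $\mathcal C_k$. Thus $\inf f=0$, $\sigma_*=0$ and $\|x_*\|^2=\gamma T/\delta^2$.
    \item[(b)] Let $f_k=\varphi_k+\langle\bar e,\cdot\rangle$, where $\bar e=\frac1n\sum_le_l$. Since $h\ge P_0=1$, the projection of $0$ onto $\mathcal C_k$ is $e_k$, and $\nabla f_k(0)=\bar e-e_k$. Thus $x_*=0$ is a minimizer, $\inf f=\frac12$ and $\sigma_*^2=1-\frac1n$.
\end{enumerate}

\begin{lemma}\label{lem:transfer}
There is a constant $C$ such that, for every $R\ge0$, every sufficiently large $n$ and every $x_0$ with $\|x_0\|\le R$:
\begin{enumerate}
    \item[(a)] in case (a), if $\tau_N\ge C(1+R^2)$, then $r_T\ge\frac1{64}(1+\kappa\gamma)^{2N}$;
    \item[(b)] in case (b), if $\tau_N\ge C(1/\gamma+R^2/\gamma^2)$, then $r_T\ge\frac14\big((1+\kappa\gamma)^N-1\big)$.
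\end{enumerate}
\end{lemma}

\begin{proof}
For large $n$, the sampled indices are distinct with probability at least $\frac12$. Since the gap is nonnegative, it suffices to bound it on this event.
Below, $o(1)$ refers to $n\to\infty$ with all other parameters fixed, uniformly in $x_0$ and in the samples.

Gradient steps on convex $1$-smooth functions are nonexpansive for step-sizes up to $2$. As $\|\nabla f_k(0)\|\le1$, this gives
\begin{equation}\label{eq:crude}
    \|x_t\|\le\|x_0\|+2t .
\end{equation}
It also shows that the linear term in case (b), whose gradient has norm $n^{-1/2}$, moves $x_T$ by at most $2T/\sqrt n$. Removing that term thus changes $f(x_T)$ by $o(1)$, and we may study the iterates generated by the $\varphi_k$.

\emph{Step 1: one iteration.} Let $\zeta_t=\|x_t-X_t\|$. If $k$ has not been drawn before time $t$, then $X_t$ and $g_t$ are orthogonal to $e_k$. Since $g_t\in\partial h(X_t)$, it follows that
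\begin{equation}\label{eq:halfspace}
    \mathcal C_k\subset\{x:\ h_t+\langle g_t-e_k,x-X_t\rangle\le0\}.
\end{equation}
For $k\in B_t$, write
\[
    p=\operatorname{proj}_{\mathcal C_k}(x_t),\qquad d=x_t-p,\qquad\hat d=h_t(g_t-e_k),\qquad\hat p=X_t-\hat d .
\]
By \eqref{eq:halfspace} and \eqref{eq:flat},
\[
    \langle\hat d,p-\hat p\rangle\le-h_t^2+\|\hat d\|^2\le\rho_th_t^2 .
\]
Since $X_t+h_te_k\in\mathcal C_k$, we have $\|d\|\le\zeta_t+h_t$. By \eqref{eq:flat} we also have $\hat p+\rho_th_te_k\in\mathcal C_k$, so the characterization of the projection yields
\[
    \langle d,p-\hat p\rangle\ge\rho_th_t\langle d,e_k\rangle\ge-\rho_th_t(\zeta_t+h_t).
\]
As $x_t-X_t=(p-\hat p)+(d-\hat d)$, we obtain
\begin{align*}
    \|x_t-X_t-\gamma_t(d-\hat d)\|^2
    &=\zeta_t^2-2\gamma_t\langle d-\hat d,p-\hat p\rangle-\gamma_t(2-\gamma_t)\|d-\hat d\|^2\\
    &\le\zeta_t^2+2\gamma_t\rho_th_t(\zeta_t+2h_t).
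\end{align*}
By \eqref{eq:reference}, $x_{t+1}-X_{t+1}$ is the average over $k\in B_t$ of the vectors on the left. Hence $\zeta_{t+1}^2$ obeys the same bound.

\emph{Step 2: all iterations.} Let $\zeta=\max_t\zeta_t$ and $Q=\sum_{t<T}\gamma_t\rho_th_t$. Lemma \ref{lem:stage} gives $h_t\le2h_T$ for all $t$, so $\zeta^2\le R^2+2Q\zeta+8Qh_T$. Moreover,
\[
    Q\le\alpha^2\gamma T+4\gamma\sum_{j=1}^NA_j\le\alpha^2\gamma T+\frac4\kappa(h_T-A_1).
\]
Set $\Gamma=h_T$ in case (a), where $A_1\ge\frac12$, and $\Gamma=h_T-1$ in case (b), where $A_1=1$. In both cases $Q\le C\Gamma$ and $\Gamma\le h_T$, whence
\[
    \zeta\le R+C\sqrt{\Gamma h_T}.
\]

\emph{Step 3: the final value.} If $k$ is never drawn, \eqref{eq:halfspace} at time $T$ gives
\[
    \dist(x_T,\mathcal C_k)\ge\frac{h_T+\langle g_T-e_k,x_T-X_T\rangle}{\sqrt{1+\|g_T\|^2}}\ge h_T-\frac{h_T}{\tau_N}-\frac{\zeta}{\sqrt{\tau_N}}-|\langle e_k,x_T-X_T\rangle| .
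\]
At most $b'T$ indices are drawn, and the average over $k$ of the last term is at most $\zeta/\sqrt n$.
We have $\Gamma\ge\frac12$ in case (a) and $\Gamma\ge\kappa\gamma$ in case (b). The assumption on $\tau_N$ therefore makes $\tau_N$ larger than any prescribed multiple of $h_T/\Gamma+R^2/\Gamma^2$, so that $h_T/\tau_N+\zeta/\sqrt{\tau_N}\le\Gamma/4$.
By Jensen's inequality,
\[
    f(x_T)\ge\tfrac12\left(h_T-\Gamma/4\right)^2-o(1).
\]
For large $n$, the gap is thus at least $h_T^2/8$ in case (a), and at least $\Gamma/2$ in case (b). We conclude with $h_T\ge(1+\kappa\gamma)^NA_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:single}: Polynomial lower bounds}\label{sec:prooflower}

For the theorem, take $x_0=0$ and $R=0$. Let $\tau_N$ be the smallest multiple of $1/\delta$ allowed by Lemma \ref{lem:transfer}. It is $O(1)$ in case (a) and $O(1/\gamma)$ in case (b).
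Let $N$ be the largest integer allowed by \eqref{eq:cases}. In both cases, $N\ge c\ln(\gamma T)$ once $\gamma T$ exceeds a constant. Since $\delta^{-N}\le\tau_1\le T$, we also have $K=2N\le\ln T$.

We then have $(1+\kappa\gamma)^N\ge e^s$ with $s=c\gamma\ln(\gamma T)$. Because $\gamma^\gamma\ge e^{-1/e}$, we have $e^{s/2}\ge c'T^{c'\gamma}$ for a constant $c'>0$.
Statement (a) now follows from Lemma \ref{lem:transfer} and $D^2/(\gamma T)=\delta^{-2}$. Statement (b) follows from the same lemma, $\sigma_*^2\le1$ and $e^s-1\ge se^{s/2}$.

For the corollary, we choose times $0=T_0<T_1<\cdots$ recursively. Given $T_{m-1}$, use the construction with horizon $T_m-T_{m-1}$ and $R=2T_{m-1}$.
The smallest admissible $\tau_N$ does not depend on $T_m$. For large $T_m$ we can therefore take $N\ge c\ln T_m$, with $c$ independent of $m$.
The lower bound in Lemma \ref{lem:transfer} is then at least $T_m^{2\beta}$, for some $\beta>0$ independent of $m$. We also require $T_m^\beta\ge8^m$.

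Let $\mathcal H_m$, $f^m_k$ and $\alpha_m$ be the resulting space, functions and parameter, and use the resulting schedule between $T_{m-1}$ and $T_m$.
Set $s_m=2^{-m}\alpha_m\le2^{-m}$ in case (a), and $s_m=2^{-m}$ in case (b). On the Hilbert sum $\bigoplus_m\mathcal H_m$, define
\[
    f_i(x)=\sum_{m\ge1}s_m^2\,f^m_{k_m}(x^m/s_m),\qquad i=(k_m)_{m\ge1},
\]
where the $k_m$ are independent and uniform.
The series converges because $|f_k^m(0)|\le1$, $\|\nabla f_k^m(0)\|\le1$ and $f_k^m$ is $1$-smooth. Its sum is convex and $1$-smooth.
In case (a) the $f_i$ have a common minimizer, whose blocks have norms $2^{-m}$. In case (b) the origin minimizes $f$, and $\sigma_*^2\le1$.

Start from $x_0=0$. The blocks evolve separately, and $\|x^m_{T_{m-1}}/s_m\|\le2T_{m-1}$ by \eqref{eq:crude}. Applying Lemma \ref{lem:transfer} conditionally on the first $T_{m-1}$ steps gives $r_{T_m}\ge s_m^2T_m^{2\beta}$.
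This is at least $2^m\delta^2T_m^{\beta-1}/\gamma$ in case (a), and at least $2^mT_m^\beta$ in case (b). \qed

\subsection{Lemma: Bounds on windows of iterates}\label{sec:windows}

From now on we work under the assumptions of Theorem \ref{thm:upper}, and constants depend only on $\omega$. Intervals are intervals of integers. We add a step $T$ that repeats the parameters of step $T-1$, and set $\epsilon_0=\epsilon_T=0$. Let
\[
    v_t=r_t+\gamma\sigma_*^2,\qquad G_t^2=\E\|\nabla F_t(x_t)\|^2 .
\]
The variance transfer inequality of \citet{garrigos}, with its parameter set to $\frac12$, reads $\E\|\nabla f_i(x)\|^2\le3L(f(x)-\inf f)+3\sigma_*^2$. With Jensen's inequality, it gives
\begin{equation}\label{eq:vt}
    G_t^2\le\E\|\nabla f_i(x_t)\|^2\le3Lr_t+3\sigma_*^2\le3v_t/\gamma .
\end{equation}
The next lemma is standard. It uses a past iterate as a comparison point, following \citet{shamir}.

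\begin{lemma}
For $0\le s<t\le T+1$,
\begin{equation}\label{eq:restart}
    \frac1\gamma\E\|x_t-x_s\|^2+\sum_{l=s}^{t-1}v_l\le C(t-s)v_s,
    \qquad\text{and}\qquad
    \frac1T\sum_{l=0}^Tv_l\le C\left(\frac{D^2}{\gamma T}+\gamma\sigma_*^2\right).
\end{equation}
Moreover, let $I$ be the second half of an interval $I'\subset[0,T]$ of even length, and let $s$ minimize $v$ on $I'$. Then
\begin{equation}\label{eq:halving}
    \min_Iv\le v_s+\frac{C\gamma}{|I|}\sum_{t=s}^{\max I}G_t^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $\bar x=x_*$, or $\bar x=x_s$ with $s\le t$, convexity gives
\[
    \E\|x_{t+1}-\bar x\|^2\le\E\|x_t-\bar x\|^2-2\gamma_t\E[f(x_t)-f(\bar x)]+\gamma_t^2G_t^2 .
\]
By \eqref{eq:vt}, $\gamma_t^2G_t^2\le\frac32\gamma_tr_t+3\gamma^2\sigma_*^2$, and summing yields \eqref{eq:restart}.
Inequality \eqref{eq:halving} is trivial if $s\in I$. Otherwise, sum the display from $s$ to $\max I$ with $\bar x=x_s$, to get $2\sum_t\gamma_t(v_t-v_s)\le\gamma^2\sum_tG_t^2$. All terms on the left are nonnegative, and it suffices to keep those with $t\in I$.
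\end{proof}

\subsection{Lemma: Intervals of small variation}

We now adapt the time-shift argument of \citet{sk}. The shifted copies no longer use the same parameters, which creates an error proportional to the variation. This error involves the quantity being bounded, and can be absorbed when the variation is small. Write $V[s,s']=\sum_{s<t\le s'}\epsilon_t$.

\begin{lemma}\label{lem:shift}
For $0\le s<s+m\le s'\le T$,
\[
    \gamma\sum_{t=s}^{s'-m}(G_{t+m}-G_t)^2\le Cmv_s+C\sum_{t=s}^{s'-m}V[t,t+m]\,(v_t+v_{t+m}).
\]
\end{lemma}

\begin{proof}
We couple two sequences, starting from $(x'_s,x''_s)=(x_s,x_{s+m})$. At time $t$, draw a fresh i.i.d.\ sequence of indices. Let $F'$ and $F''$ be the averages of the first $b_t$ and of the first $b_{t+m}$ corresponding functions.
Set $g'=\nabla F'(x_t')$ and $g''=\nabla F''(x_t'')$, and let
\[
    x'_{t+1}=x'_t-\gamma_tg',\qquad x''_{t+1}=x''_t-\gamma_{t+m}g'' .
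\]
Then $x'_t$ and $x''_t$ have the laws of $x_t$ and $x_{t+m}$, and $Y\coloneqq\E\|g'-g''\|^2\ge(G_{t+m}-G_t)^2$. Abbreviate
\[
    \eta=V[t,t+m](v_t+v_{t+m}),\quad \underline\gamma=\min\{\gamma_t,\gamma_{t+m}\},\quad M=\E\langle\nabla f(x'_t)-\nabla f(x''_t),x'_t-x''_t\rangle .
\]
Cocoercivity gives $\E\|g'-\nabla F'(x''_t)\|^2\le LM\le M/(2\gamma)$.
The batches are nested, so $\E\|\nabla F'(x''_t)-g''\|^2$ is $|1/b_t-1/b_{t+m}|$ times the expected variance of $\nabla f_i(x_t'')$. By \eqref{eq:vt}, this is at most $3\eta/\gamma$.
Young's inequality with weights $\frac32$ and $3$ then yields
\[
    M\ge\tfrac43\gamma Y-12\eta .
\]
Now split the larger step-size into $\underline\gamma$ and a remainder, which is at most $\gamma\min\{1,V[t,t+m]\}$. By convexity, $\E\langle\nabla f(x'_t),x'_t-x''_t\rangle\ge-r_{t+m}$, and similarly with the roles exchanged. Using \eqref{eq:vt} again, we find
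\begin{align*}
    \E\langle\gamma_tg'-\gamma_{t+m}g'',x'_t-x''_t\rangle&\ge\underline\gamma M-\gamma\eta,\\
    \E\|\gamma_tg'-\gamma_{t+m}g''\|^2&\le2\underline\gamma^2Y+6\gamma\eta .
\end{align*}
The last three inequalities combine into
\[
    \E\|x'_{t+1}-x''_{t+1}\|^2\le\E\|x'_t-x''_t\|^2-\tfrac23\omega\gamma^2Y+32\gamma\eta .
\]
Sum over $t$, and bound the initial distance by \eqref{eq:restart}.
\end{proof}

\begin{lemma}\label{lem:stretch}
There is a constant $c_0>0$ with the following property. Let $m\ge1$ and $\ell\ge2$ be integers, and let $[s,s']\subset[0,T]$ have length between $m$ and $2^{\ell+1}m$, with $V[s,s']\le c_0/\ell^3$.
Then the average of $v$ over any interval of length $m$ in $[s,s']$ is at most $C\ell^3v_s$.
\end{lemma}

\begin{proof}
Let $\bar v$ be the largest of these averages, and set $U=v_s+V[s,s']\,\bar v$.
Apply Lemma \ref{lem:shift} with a shift $m'=2^im$. On its right-hand side, each $\epsilon_t$ multiplies values of $v$ at distinct times, all in a subinterval of $[s,s']$ of length at most $2m'$. These values add up to at most $2m'\bar v$. Hence
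\begin{equation}\label{eq:shiftU}
    \frac{\gamma}{m'}\sum_{t=s}^{s'-m'}(G_{t+m'}-G_t)^2\le CU .
\end{equation}
Let $I$ be an interval attaining $\bar v$. If $\min I<s+m$, then $\bar v\le Cv_s$ by \eqref{eq:restart}, and we are done.
Otherwise, let $I_i$ be the interval of length $2^im$ that ends just before $I$. Let $p$ be the largest index with $I_p\subset[s,s']$, so that $0\le p\le\ell$. Let $Z_i$ be the root mean square of $\sqrt\gamma\,G_t$ over $I_i$.

The interval $I_p$ covers at least half of $[s,\max I_p]$. By \eqref{eq:restart} and \eqref{eq:vt}, we get $\min_{I_p}v\le Cv_s$ and $Z_p^2\le Cv_s$.
For $i<p$, the root mean squares over the two halves of $I_{i+1}$ differ by at most $C\sqrt U$, by \eqref{eq:shiftU} and the triangle inequality. One of them is $Z_i$, and $Z_{i+1}$ lies between them.
Thus $Z_i\le Z_{i+1}+C\sqrt U$, and $Z_i^2\le C\ell^2U$ for all $i\le p$.

Applying \eqref{eq:halving} $p$ times gives $\min_{I_0}v\le C\ell^3U$. We then use \eqref{eq:restart}, from a time attaining this minimum to the end of $I$, to obtain
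\[
    \bar v\le C\ell^3U\le C\ell^3v_s+Cc_0\bar v .
\]
It remains to choose $c_0=1/(2C)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:threshold}: Upper bounds}\label{sec:proofupper}

Let $J$ be the largest integer with $2^{J+1}\le T+2$. By \eqref{eq:restart}, the minimum of $v$ over any interval of length $2^J$ in $[0,T]$ is at most $C\big(\frac{D^2}{\gamma T}+\gamma\sigma_*^2\big)$.

For (i), insert \eqref{eq:vt} and \eqref{eq:restart} into \eqref{eq:halving} to get
\[
    \min_Iv\le(1+C\gamma L)\min_{I'}v+C\gamma\sigma_*^2 .
\]
Apply this $J$ times, to the intervals of lengths $2^J,\dots,2,1$ ending at $T$.

For (ii), consider the windows $W_k=\{t:2^k\le T+1-t<2^{k+1}\}$ for $0\le k\le J$, and let $\mu_k=\min_{W_k}v$. Then $\mu_0=v_T$, and \eqref{eq:restart} gives $\mu_{k-1}\le C\mu_k$.
Suppose now that $0<k-l\le\ell$ and that the $\epsilon_t$ add up to at most $c_0/\ell^3$ on $W_k\cup\dots\cup W_l$.
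Apply Lemma \ref{lem:stretch} with $m=2^l$, with $s$ attaining $\mu_k$, and with $s'=\max W_l$. It gives $\mu_l\le C\ell^3\mu_k$.

Split $W_J,\dots,W_0$ into consecutive groups, closing a group as soon as it has $\ell$ windows or its $\epsilon_t$ add up to more than $c_0/\ell^3$. A group of the second kind contains a switch, so the number of groups is at most
\[
    1+\frac{J+1}\ell+\min\left\{K,\frac{V\ell^3}{c_0}\right\}.
\]
The bound $\mu_l\le C\ell^3\mu_k$ applies to each group deprived of its last window. At most two uses of $\mu_{k-1}\le C\mu_k$ then lead to the next group, or to $W_0$. Each group thus costs a factor at most $C\ell^3\le\ell^{C'}$, which proves (ii).

For the corollary, suppose first that $V_T=o(\ln T)$. For each fixed $\ell$, the factor in (ii) is at most $T^{C\ln(\ell)/\ell+o(1)}$, and $\ell$ can be taken arbitrarily large.
Suppose instead that $V_T\ge\varepsilon\ln T$ for some $\varepsilon>0$ and infinitely many $T$. Use Lemma \ref{lem:transfer}(a) with $x_0=0$, the constant step-size $\gamma$, the batch sizes $1$ and $2$, and $N=\lfloor\varepsilon'\ln T\rfloor$.
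This schedule has variation $N$. For a small enough $\varepsilon'\in(0,\varepsilon]$ and all large such $T$, it satisfies \eqref{eq:cases} and $V\le V_T$. The ratio is then at least a constant times $(1+\kappa\gamma L)^{2N}$, which grows as a positive power of $T$. \qed

\section{Conclusion}

The near-optimal behavior of the last iterate of SGD relies on its parameters varying little over time. Logarithmically many switches between two step-sizes, or two batch sizes, bring back the factor $T^{\Theta(\gamma L)}$ of \citet{garrigos} and \citet{attia}, while a variation of smaller order cannot.

Several questions remain. We do not know the exact exponent for a given pair of modes. For monotone schedules, our bound is subpolynomial but not polylogarithmic. Finally, our construction distinguishes the two modes through the ratio $\gamma_t/b_t$, so it says nothing about schedules that change both parameters while keeping this ratio fixed.

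\appendix

\section{Appendix: A subgradient path in the plane}

The following computation describes the bent path of a loud particle: its first coordinate becomes negative while $\psi$ is still positive.

\begin{lemma}\label{lem:plane}
Let $\varepsilon=10^{-3}$ and $\eta\in[0,\varepsilon]$. Run the subgradient method on $\psi$ from $(8+\eta,0)$, using the slopes of Section \ref{sec:construction} and step-sizes in $(0,\varepsilon]$ whose sum is at most $3+\varepsilon$.
Then $\xi_1$ and $\psi(\xi)$ are nonincreasing along the iterates, and $\psi(\xi)\in[\frac1{10},81]$. Moreover, $\xi_1\le0$ once the step-sizes used add up to at least $2.7$.
\end{lemma}

\begin{proof}
Let $\psi_1=10\xi_1-5\xi_2$ and $\psi_2=\xi_1+\xi_2$. As long as $\psi_2>0$, the method uses the slope $(10,-5)$ or the slope $(1,1)$. These have a positive inner product, so every step decreases $\xi_1$, $\psi_1$ and $\psi_2$.

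The difference $\psi_1-\psi_2$ starts at $72+9\eta$. It decreases at rate $120$ under the first slope, and at rate $3$ under the second.
Let $s$ be the sum of the step-sizes used so far, and $s_1$ the part spent on the first slope. Then $s_1\le0.6+2\varepsilon$, and $s_1\ge0.6$ as soon as the second slope has been used. The current point is
\[
    \xi=(8+\eta-9s_1-s,\ 6s_1-s).
\]
Hence $\psi_2=8+\eta-3s_1-2s\ge0.2-8\varepsilon\ge\frac1{10}$, so the condition $\psi_2>0$ persists. The initial value of $\psi$ is $80+10\eta\le81$.
Finally, if $s\ge2.7$, then $s_1\ge0.6$ and $\xi_1\le8+\varepsilon-5.4-2.7<0$.
\end{proof}

\end{document}
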